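\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{\LARGE \bf A Short Proof of Razumikhin-type Stabilization and Safety Estimates for Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives one short proof of Ren's theorems that Sontag's formula, applied to a Razumikhin-type control Lyapunov or barrier function with the small control property, renders a time-delay system stable or safe, respectively. Both follow, under the original hypotheses, from the monotonicity of a single scalar function. The estimates hold for every closed-loop solution as long as it exists. Existence for all time is presupposed in the original, and an example shows that the hypotheses do not imply it. Ren's further theorem on simultaneous stabilization and safety cannot be proved as stated, since scalar examples refute both conclusions. The same short argument restores them for a modified controller and decrease condition, provided the Lyapunov-barrier function has its unique minimum at the origin.
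\end{abstract}

\section{Introduction}
\label{sec-intro}

Sontag's formula \cite{Sontag} converts a control Lyapunov function into an explicit stabilizing feedback. Control barrier functions play the same role for the avoidance of unsafe states \cite{Wieland, Ames}. A single function serving both purposes was proposed in \cite{Romdlony}, and obstructions to its existence were found in \cite{Braun}. For systems with delays, control Lyapunov-Razumikhin functions appear in \cite{Jankovic}. Ren \cite{Ren} used a decrease condition of Halanay type \cite{Halanay} to bring Sontag's formula into this setting, and stated three controller theorems: on stabilization \cite[Thm.~1]{Ren}, on safety \cite[Thm.~2]{Ren}, and on both together \cite[Thm.~3]{Ren}.

The main step in such results is to pass from a delayed differential inequality to a bound on trajectories. In \cite{Ren}, this is done by locating a characteristic root and comparing Dini derivatives at a first crossing time. The resulting lemma concerns nonnegative functions, although barrier functions change sign, and its bound omits the initial history, which is not permissible. Crossing arguments need care: see \cite{Jonker}, where one for a forced Halanay inequality is repaired with two perturbation parameters and two limits. The closest later work \cite[Thm.~3]{RJD} proves stabilization, also for nonlinear rates that are not treated here, by invoking Pepe's nonlinear Halanay theorem \cite{Pepe}. Other routes use integral inequalities or a contraction iterated over successive time windows \cite{Mazenc, LLJ, LiLi}; see also Chen's lemma recalled in \cite[Remark~2.5]{LLJ}.

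Here we take the lowest exponential envelope of the Lyapunov or barrier function along a solution, and observe that the weighted gap between the two is nondecreasing. This gives exponential decay and strict avoidance of the unsafe set at once, with no Dini derivatives, perturbations, iteration or quoted stability theorem. The decay bound is Halanay's, the exponentially weighted supremum is Bielecki's device \cite{Bielecki}, and bounding a supremum in terms of itself is standard (see, e.g., \cite[Lemma~3.3]{LiLi}). The algebra of the controller is Sontag's, as in \cite{Ren, RJD}. This letter contributes two things: (i) a common, self-contained proof of \cite[Thms.~1 and 2]{Ren} at full strength; (ii) counterexamples to \cite[Thm.~3]{Ren} and a corrected version with the same proof. Thus the third theorem is \emph{not} proved here in its original form, because that form is false. The construction in \cite[Thm.~4]{Ren} is not considered.

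Section \ref{sec-prelim} fixes the setting, Section \ref{sec-main} states the results, Section \ref{sec-ex} contains the counterexamples, and Section \ref{sec-concl} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec-prelim}

Fix $\Delta>0$. For $\mathbb{X}\subseteq\R^n$, let $\C(\mathbb{X})$ be the set of bounded piecewise continuous maps $\phi:[-\Delta,0]\to\mathbb{X}$, called \emph{histories}. We write $\|\cdot\|$ for the Euclidean norm and $\|\phi\|_{\rm d}:=\sup_\theta\|\phi(\theta)\|$. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning. For $H:\R^n\to\R$, let $\mathbb{S}_H:=\{x:H(x)\le0\}$.

\subsection{Time-Delay Control Systems}

The system of \cite{Ren} is
\begin{equation}
\label{sys}
\dot x(t)=f(x_t)+g(x_t)u,\qquad x_0=\xi\in\C(\R^n),
\end{equation}
where $x_t(\theta):=x(t+\theta)$, $u\in\R^m$, and $f,g$ are locally Lipschitz with $f(0)=0$ and $g(0)=0$. A \emph{solution} is locally absolutely continuous for $t\ge0$ and satisfies \eqref{sys} almost everywhere. The unsafe states form an open set $\D\subset\R^n$.

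\begin{definition}
A closed-loop system is \emph{globally asymptotically stable (GAS)} if, for some $\beta\in\mathcal{KL}$, all its solutions obey $\|x(t)\|\le\beta(\|\xi\|_{\rm d},t)$ for $t\ge0$. It is \emph{semi-GAS} if this holds for a prescribed set of initial histories. A solution is \emph{safe} if $x(t)\notin\Dc$ for $t\ge-\Delta$.
\end{definition}

Whenever safety is discussed, initial histories avoid $\Dc$. This is a standing assumption of \cite{Ren}, and the definition forces it. Also, \cite{Ren} takes for granted that closed-loop solutions exist for all time. Our statements concern every solution on its whole interval of existence, so they cover that situation and do not require uniqueness. Example \ref{ex3} shows that some such convention is necessary.

\subsection{Feasibility and Sontag's Formula}

Fix $\gamma>\eta\ge0$, $\mu\ge0$ and $\lambda>0$. By continuity, we may also fix $\varrho>0$ with
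\begin{equation}
\label{rate}
\varrho+\eta e^{\varrho\Delta}\le\gamma .
\end{equation}
For $H\in C^1(\R^n,\R)$, define the continuous functionals
\begin{align*}
M_H(\phi)&:=\sup_{\theta\in[-\Delta,0]}e^{\mu\theta}H(\phi(\theta)),\\
a_H(\phi)&:=\nabla H(\phi(0))^\top f(\phi)+\gamma H(\phi(0))-\eta M_H(\phi),\\
b_H(\phi)&:=g(\phi)^\top\nabla H(\phi(0)).
\end{align*}
Then $b_H(0)=0$. Along a solution, $w(t):=H(x(t))$ satisfies, almost everywhere,
\begin{equation}
\label{chain}
\dot w+\gamma w-\eta M_H(x_t)=a_H(x_t)+b_H(x_t)^\top u .
\end{equation}

\begin{definition}
A pair of functionals $(a,b)$ is \emph{feasible on} $\mathbb{X}$ if each nonzero $\phi\in\C(\mathbb{X})$ admits $v\in\R^m$ with
\begin{equation}
\label{feas}
a(\phi)+b(\phi)^\top v<0 .
\end{equation}
It has the \emph{Razumikhin-type small control property (R-SCP)} if for each $\varepsilon>0$ there is $\delta>0$ such that \eqref{feas} has a solution with $\|v\|<\varepsilon$ whenever $0<\|\phi\|_{\rm d}<\delta$.
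\end{definition}

Feasibility of $(a_H,b_H)$ is the decrease condition of \cite{Ren}. Restricting $v$ to an input set, as is allowed there, only strengthens it. Neither there nor here is the controller itself constrained. The R-SCP always refers to the pair from which the controller is built. This controller is $u(\phi)=\kappa(a(\phi),b(\phi))$, where $\kappa(p,0):=0$ and
\begin{equation}
\label{sontag}
\kappa(p,q):=-\frac{p+\sqrt{p^2+\lambda\|q\|^4}}{\|q\|^2}\,q,\qquad q\ne0 .
\end{equation}

\section{Main Results}
\label{sec-main}

We treat stabilization, then safety, and then their combination. All three rest on the estimate $H(x(t))\le Ke^{-\varrho t}$, where $K\ge0$ bounds $H$ from above on the initial history.

\subsection{Control Lyapunov-Razumikhin Functions}

\begin{definition}[\cite{Ren}]
A function $V\in C^1(\R^n,\R)$ is a \emph{control Lyapunov-Razumikhin function (CLRF-II)} if $(a_V,b_V)$ is feasible on $\R^n$ and, for some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$,
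\begin{equation}
\label{sandwich}
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad x\in\R^n .
\end{equation}
\end{definition}

The first result is \cite[Thm.~1]{Ren} with an explicit bound. It is proved in Appendix \ref{pf1}.

\begin{theorem}
\label{thm1}
Let $V$ be a CLRF-II with the R-SCP. Then $u=\kappa(a_V,b_V)$ is continuous at the origin, and every closed-loop solution satisfies
\begin{equation}
\label{KL}
\|x(t)\|\le\alpha_1^{-1}\big(e^{-\varrho t}\alpha_2(\|\xi\|_{\rm d})\big)
\end{equation}
for all $t\ge0$ at which it is defined. In particular, the closed loop is GAS.
\end{theorem}

\subsection{Razumikhin-type Control Barrier Functions}

\begin{definition}[\cite{Ren}]
A function $B\in C^1(\R^n,\R)$ is a \emph{control barrier-Razumikhin function (CBRF)} if $B>0$ on $\D$, $\mathbb{S}_B\ne\varnothing$, and $(a_B,b_B)$ is feasible on $\R^n\setminus\D$.
\end{definition}

The second result is \cite[Thm.~2]{Ren}. It is proved in Appendix \ref{pf2}.

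\begin{theorem}
\label{thm2}
Let $B$ be a CBRF with the R-SCP. Then $u=\kappa(a_B,b_B)$ is continuous at the origin, and every closed-loop solution with $\xi\in\C(\mathbb{S}_B\setminus\Dc)$ remains in $\mathbb{S}_B\setminus\Dc$ as long as it exists. In particular, it is safe.
\end{theorem}

\subsection{Razumikhin-type Control Lyapunov-Barrier Functions}

\begin{definition}[\cite{Ren}]
\label{clbrf}
A function $W\in C^1(\R^n,\R)$ with compact sublevel sets is a \emph{control Lyapunov-barrier-Razumikhin function (CLBRF)} if
\begin{enumerate}[(i)]
\item $W>0$ on $\D$;
\item $(a_W,b_W)$ is feasible on $\R^n\setminus\D$;
\item $\mathbb{S}_W\ne\varnothing$;
\item the closure of $\R^n\setminus(\D\cup\mathbb{S}_W)$ is disjoint from $\Dc$.
\end{enumerate}
\end{definition}

For a CLBRF with the R-SCP, \cite[Thm.~3]{Ren} asserts that $\kappa(a_W,b_W)$ is continuous at the origin and yields safety and semi-GAS for all initial histories outside the unsafe set. Since a CLBRF is a CBRF, Theorem \ref{thm2} gives the continuity, and also safety for $\xi\in\C(\mathbb{S}_W\setminus\Dc)$.

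The other assertions fail, for two separate reasons. First, if $W(0)<0$, then $a_W(0)<0$, so (ii) places no restriction on the dynamics near the origin (Example \ref{ex1}). Second, large past values of $W$ allow $W$ to increase at $\partial\D$ (Example \ref{ex2}). We therefore measure $W$ from its value at the origin and weight the delay term. For $V:=W-W(0)$ and a continuous $\chi:\R^n\to[0,1]$, let
\begin{equation}
\label{atilde}
\tilde a(\phi):=a_V(\phi)+\eta\big(1-\chi(\phi(0))\big)M_V(\phi).
\end{equation}
This is $a_V$ with $\eta$ replaced by $\eta\chi(\phi(0))$.

\begin{theorem}
\label{thm3}
Let $W\in C^1(\R^n,\R)$ satisfy items (i) and (iii) of Definition \ref{clbrf}, and let $V=W-W(0)$ satisfy \eqref{sandwich}. Suppose that $(\tilde a,b_V)$ is feasible on $\R^n\setminus\D$ and has the R-SCP. Then $u=\kappa(\tilde a,b_V)$ is continuous at the origin. Moreover, every closed-loop solution is safe and satisfies \eqref{KL} as long as it exists, in each of these cases:
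\begin{enumerate}[(a)]
\item $\xi\in\C(\mathbb{S}_W\setminus\Dc)$;
\item $\xi\in\C(\R^n\setminus\Dc)$, item (iv) holds, and $\chi$ vanishes on a neighborhood of $\partial\D$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf3}. Case (a) allows $\chi\equiv1$. Case (b) recovers the whole conclusion of \cite[Thm.~3]{Ren}, for the modified hypotheses and controller. We do not claim that its hypotheses can be met for bounded obstacles; compare \cite{Braun}.

\section{Counterexamples}
\label{sec-ex}

In the first two examples, $n=m=1$, $\Delta=2$, $\gamma=3$, $\eta=2$, $\mu=0$, and $\lambda>0$ is arbitrary. Write $x=\phi(0)$ and $y=\phi(-2)$, and take
\[
g(\phi)=x,\qquad W(x)=x^2-1,\qquad \D=(1,\infty).
\]
Items (i), (iii) and (iv) of Definition \ref{clbrf} hold, and
\[
a_W=2xf(\phi)+3x^2-2\|\phi\|_{\rm d}^2-1,\qquad b_W=2x^2 .
\]
Where $p<0$ or $q\ne0$, formula \eqref{sontag} has the smooth form
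\begin{equation}
\label{smooth}
\kappa(p,q)=-\frac{\lambda\|q\|^2\,q}{\sqrt{p^2+\lambda\|q\|^4}-p}.
\end{equation}
Hence both closed loops are locally Lipschitz. Their solutions from constant histories exist, and continue as long as state and velocity stay bounded \cite[Ch.~2]{Hale}.

\begin{example}[Failure of stability]
\label{ex1}
Let $f(\phi)=x^3$. For $|x|\le1/2$ we have $a_W\le2x^4+x^2-1\le-1/2$, and otherwise $b_W\ne0$. So $W$ is a CLBRF, and the R-SCP holds with $v=0$. By \eqref{smooth}, $|u|\le8\lambda x^6$ for $|x|\le1/2$. Therefore, whatever the history,
\[
\dot x\ge x^3/2\quad\text{if }\ 0<x\le r:=\min\{1/2,(16\lambda)^{-1/4}\}.
\]
A solution from any constant history in $(0,r)$ reaches $r$ and never drops below it again. The origin is neither stable nor attractive. Inserting the weight $\chi$ without shifting $W$ does not help: $-\chi M_W\le-W(x)$ for $|x|\le1/2$, so the same bounds hold.
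\end{example}

\begin{example}[Failure of safety]
\label{ex2}
Let $f(\phi)=-2x-y$ and $V=W+1$. Then
\[
a_W+1=a_V=-(x+y)^2+y^2-2\|\phi\|_{\rm d}^2\le-\|\phi\|_{\rm d}^2 .
\]
So $v=0$ solves \eqref{feas}, and $W$ is a CLBRF with the R-SCP. Since $a_W<0$, \eqref{sontag} gives $-2\sqrt\lambda\,x^2\le u\le0$, whence $xu\ge-2\sqrt\lambda$ for $x\le1$. Take $\xi\equiv-R$ with $R>5+4\sqrt\lambda$. While $t\le2$ and $x(t)\le1$,
\[
\dot x\ge R-2-2\sqrt\lambda>(R+1)/2 .
\]
Thus the solution enters $\D$ before time $2$. The same computation applies to $\kappa(a_V,b_V)$, so the shift alone does not help either.

With $\chi(x)=\min\{1,\max\{0,2-4x\}\}$, on the other hand, $\tilde a=a_V$ for $x\le1/4$ and $b_V\ne0$ elsewhere. So Theorem \ref{thm3}(b) applies to this system.
\end{example}

The last example explains our convention on solutions. The phenomenon it uses is classical; see Yorke \cite{Yorke}.

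\begin{example}[Failure of continuation]
\label{ex3}
Identify $\R^2$ with the complex plane and take $g=0$. For $t<1$ put $z(t):=\exp\big(1-t+i/(1-t)\big)$, and let
\[
d(\phi):=\inf_{0\le s<1}\big(\|\phi-z_s\|_{\rm d}+1-s\big).
\]
This functional is Lipschitz. It is also positive. Indeed, $d(\phi)=0$ would make $\phi$ a uniform limit of histories $z_s$ with $s\to1$, hence continuous with $\phi(\theta)=z(1+\theta)$ for $\theta<0$, whereas $z$ has no limit at $1$.

Thus $f(\phi):=(-1+i/d(\phi)^2)\phi(0)$ is locally Lipschitz. For $V(x)=\|x\|^2$, $\gamma=2$, $\eta=1$ and $\mu=0$, we get $a_V=-\|\phi\|_{\rm d}^2$, so the hypotheses of Theorem \ref{thm1} hold. For $s,t\in[0,1)$, we have $\|z_t-z_s\|_{\rm d}\ge|e^{1-t}-e^{1-s}|\ge|t-s|$, and so $d(z_t)=1-t$. Therefore $z$ is a solution, and it cannot be continued to $t=1$.
\end{example}

\section{Conclusion}
\label{sec-concl}

One monotone function yields both the stabilization and the safety theorem of \cite{Ren}, for every closed-loop solution on its interval of existence. The combined theorem of \cite{Ren} is false as stated. Its conclusions hold when $W-W(0)$ is positive definite, replaces $W$ in the decrease condition and the controller, and has its delay term switched off near the boundary of the unsafe set. Neither the shift nor the switching off can be omitted in general.

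\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Technical Lemmas}

The first lemma is Sontag's computation \cite{Sontag}.

\begin{lemma}
\label{lem1}
Let $(a,b)$ be a continuous pair with $b(0)=0$ that is feasible on $\mathbb{X}$ and has the R-SCP. Then $u=\kappa(a,b)$ is continuous at the origin, and $a+b^\top u\le0$ on $\C(\mathbb{X})$, strictly at nonzero histories.
\end{lemma}

\begin{proof}
At any history where $a+b^\top v<0$ for some $v$,
\begin{align}
a+b^\top u&=-\sqrt{a^2+\lambda\|b\|^4}<0,\label{A1}\\
\|u\|&\le2\|v\|+\sqrt\lambda\,\|b\|.\label{A2}
\end{align}
If $b=0$, both hold because $a<0$ and $u=0$. Otherwise \eqref{A1} is a substitution into \eqref{sontag}, and \eqref{A2} follows from $\|b\|\|u\|\le a+|a|+\sqrt\lambda\|b\|^2$ and $a\le\|b\|\|v\|$.

As $\phi\to0$, we have $b\to0$, and the R-SCP lets us take $v\to0$. So \eqref{A2} gives $u\to0=u(0)$, and $a\le\|b\|\|v\|$ gives $a(0)\le0$, which covers the zero history.
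\end{proof}

The second lemma contains the whole treatment of the delay. It places no sign condition on $w$.

\begin{lemma}
\label{lem2}
Let $w:[-\Delta,T]\to\R$ be absolutely continuous on $[0,T]$, with $w\le K$ on $[-\Delta,0]$ for some $K\ge0$. If
\begin{equation}
\label{A3}
\dot w(t)+\gamma w(t)\le\eta\sup_{\theta\in[-\Delta,0]}e^{\mu\theta}w(t+\theta)
\end{equation}
for almost every $t\in[0,T]$, then $w(T)\le Ke^{-\varrho T}$. This bound is strict if \eqref{A3} is strict on a set of positive measure.
\end{lemma}

\begin{proof}
Let $N:=\max\{K,\max_{t\in[0,T]}e^{\varrho t}w(t)\}\ge0$. Then $w(t)\le Ne^{-\varrho t}$ on all of $[-\Delta,T]$. By \eqref{A3} and \eqref{rate},
\[
\dot w+\gamma w\le\eta e^{\varrho\Delta}Ne^{-\varrho t}\le(\gamma-\varrho)Ne^{-\varrho t}.
\]
This says that the weighted gap
\[
G(t):=e^{\gamma t}\big(Ne^{-\varrho t}-w(t)\big)\ge0
\]
has $\dot G\ge0$ almost everywhere, so $G$ is nondecreasing on $[0,T]$. If $N>K$, then $G(0)>0$ while $G$ vanishes where the maximum is attained, which is impossible. Hence $N=K$, which is the bound. In the strict case, $G(T)>G(0)\ge0$.
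\end{proof}

One cannot replace $K$ by $w(0)$, as is done in \cite[Lemma~2]{Ren}: consider $\dot w(t)=-2w(t)+w(t-\Delta)$ with history $w(\theta)=-\theta$.

\subsection{Proof of Theorem \ref{thm1}}
\label{pf1}

Lemma \ref{lem1} gives the continuity and, through \eqref{chain}, inequality \eqref{A3} for $w=V\circ x$. Lemma \ref{lem2} with $K=\alpha_2(\|\xi\|_{\rm d})$ then gives
\[
\alpha_1(\|x(t)\|)\le w(t)\le e^{-\varrho t}\alpha_2(\|\xi\|_{\rm d}),
\]
which is \eqref{KL}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}
\label{pf2}

Lemma \ref{lem1} gives the continuity. Suppose that $x$ first meets $\Dc$ at a time $T>0$. By Lemma \ref{lem1} and \eqref{chain}, $w=B\circ x$ satisfies \eqref{A3} almost everywhere on $[0,T]$, strictly where $x(t)\ne0$. The latter set contains an interval because $x(T)\ne x(0)$. Lemma \ref{lem2} with $K=0$ gives $B(x(T))<0$, although $B\ge0$ on $\Dc$. So $x$ never meets $\Dc$, and the same lemma gives $B(x(t))\le0$ throughout. \hfill$\blacksquare$

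\subsection{Proof of Theorem \ref{thm3}}
\label{pf3}

Lemma \ref{lem1} gives the continuity. Since $V\ge0$, we have $a_V\le\tilde a$. Hence, until $x$ meets $\Dc$, $w=V\circ x$ satisfies \eqref{A3}, strictly where $x(t)\ne0$. Once safety is known, \eqref{KL} therefore follows as in Appendix \ref{pf1}.

Put $c:=-W(0)$, so that $W=V-c$, and $c\ge0$ by (iii). Suppose that $x$ first meets $\Dc$ at a time $T>0$. Then $x(T)\in\partial\D$, and $w(T)\ge c$ by (i). On each interval $[T-h,T]\subseteq[0,T]$ with $h>0$, $x$ is nonconstant, and hence nonzero on a subinterval.

In case (a), Lemma \ref{lem2} with $K=c$ gives $w(T)<c$, a contradiction.

In case (b), item (iv) says that $\D\cup\mathbb{S}_W$ is a neighborhood of $x(T)$. So for small $h>0$ we have $x(t)\in\mathbb{S}_W$ and $\chi(x(t))=0$ on $[T-h,T)$. There, \eqref{chain}, \eqref{atilde} and Lemma \ref{lem1} give $\dot w\le-\gamma w\le0$ almost everywhere, with $\dot w<0$ where $x(t)\ne0$. Thus $w(T)<w(T-h)\le c$, again a contradiction. \hfill$\blacksquare$

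\end{document}
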